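# Why multivariate quantiles leave the data: an impossibility theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric quantiles can lie far outside the convex hull of the data. We show that this defect cannot be removed by changing the loss function. In dimension $d\ge2$, consider the minimizer of an arbitrary continuous loss, which need not be convex, smooth or invariant. Suppose that this minimizer is equivariant under changes of origin and unit, and that it stays on the line whenever the data are collinear. We prove that it then commutes with $X\mapsto -X$, so that it is a center and cannot extend a quantile or an expectile of level other than $1/2$. We also find all the equivariant minimizers which stay in the convex hull: they are the $L^p$ centers of a norm, which must be Euclidean when $d\ge3$. For convex losses the classification is obtained without scale equivariance, and exponential tilting is then the only possible source of asymmetry.

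**AMS Subject Classifications:** 62H05, 62C05, 52A21.

**Keywords:** Multivariate quantile, geometric quantile, elicitability, convex hull, equivariance.

## 1 Introduction

Univariate quantiles have three basic properties. They minimize an expected loss (Koenker and Bassett, 1978), they are equivariant under changes of origin and unit, and they lie within the range of the data. The first property, called elicitability, underlies quantile regression and the comparison of quantile forecasts (Gneiting, 2011). Many definitions of a quantile of a random vector $X\in\mathbb R^d$ therefore take the form

$$T(X)=\arg\min_{q\in\mathbb R^d}\mathbb E\,S(q,X).\tag{1}$$

The geometric quantiles of Chaudhuri (1996) correspond to $S(q,x)=\|x-q\|+\langle u,x-q\rangle$ with $\|u\|<1$. Other losses give the M-quantiles of Breckling and Chambers (1988) and Koltchinskii (1997), the multivariate expectiles of Maume-Deschamps *et al.* (2017) and Herrmann *et al.* (2018), and the $\rho$-quantiles of Konen and Paindaveine (2022).

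Girard and Stupfler (2017) showed that geometric quantiles lose the third property. They diverge as $\|u\|\to1$ even when $X$ is bounded, and they do so fastest in the direction of least variance. Further results on this behavior are given by Paindaveine and Virta (2021) and Singha *et al.* (2026). This raises the question of whether a better loss would give a multivariate quantile with all three properties.

We prove that no continuous loss does. As soon as $d\ge2$, the three properties are compatible only for centers. Moreover, every asymmetric equivariant functional of the form (1) shows the phenomenon found by Girard and Stupfler: for some elongated distributions, it escapes from the support across the long axis, by arbitrarily many standard deviations. We then determine all the functionals which have the three properties.

The closest earlier results belong to location theory, where the objective is assumed to be built from a norm or a convex gauge. Wendell and Hurter (1973) established the convex hull property in normed planes. In higher dimension, this property characterizes Euclidean norms among all norms, see Durier (1997), Mendoza and Pakhrou (2005) and Pakhrou (2023). Comăneci and Plastria (2024, Remark 3.3) point out that, under an asymmetric gauge, the Fermat–Weber point of collinear data may leave the line. For convex gauges, our symmetry argument is akin to the theorem of Hammer (1954) that a convex body is symmetric about an interior point if all the chords through this point are diameters. In the univariate case, equivariant elicitable functionals are studied by Bellini and Bignozzi (2015).

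Here no form is imposed on the loss, which creates two difficulties. First, an equivariant functional may be elicited by losses having no invariance at all (Fissler and Ziegel, 2019), so an invariant loss has to be constructed. Second, the obstruction is a first-order condition while the loss is merely continuous, so differentiability has to be proved.

Section 2 contains the results. Section 3 illustrates the mechanism behind them and the role of the assumptions. The proofs are given in Section 4.

## 2 Main results

Throughout, $d\ge2$ and a *loss* is a continuous function $S:\mathbb R^d\times\mathbb R^d\to\mathbb R$. If $X$ has a compactly supported distribution $P$, we write $T(X)$ or $T(P)$ for the set of minimizers in (1), and we say that $S$ *elicits* $T$. A *sample* is the empirical distribution of finitely many points, with repetitions allowed. The following conditions are only required of samples.

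- **(A1)** $T(P)$ is not empty, and $T(\delta_x)=\{x\}$ for all $x\in\mathbb R^d$.
- **(A2)** $T(X+b)=T(X)+b$ for all $b\in\mathbb R^d$.
- **(A3)** $T(\lambda X)=\lambda T(X)$ for all $\lambda>0$.

Geometric quantiles satisfy (A1)–(A3). We consider two ways of asking that $T$ stay within the data.

- **(H)** $T(P)$ meets the convex hull of the support of $P$.
- **(L)** If $P$ is carried by a straight line, then $T(P)$ meets this line.

Clearly (H) implies (L). Both conditions ask for a single well-placed minimizer, so that when they fail, no tie-breaking rule can restore them. We call $T$ *symmetric* if $T(-X)=-T(X)$ for every bounded $X$. Our main result is the following.

**Theorem 1.** *Let $T$ be elicited by a loss and satisfy (A1)–(A3) and (L). Then $T$ is symmetric. More precisely,*

$$T(X)=\arg\min_{q\in\mathbb R^d}\mathbb E\,h(X-q)$$

*for every bounded $X$, where $h$ is continuous, positive away from $0$, homogeneous of some degree $p>0$, and even.*

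If $X$ is centrally symmetric and $T(X)$ is a single point, this point is thus the center of $X$. No family of such functionals can describe the tails of a distribution. The next result describes what happens to any functional which does move away from the center.

**Corollary 1.** *Let $T$ be elicited by a loss, satisfy (A1)–(A3), and not be symmetric. There exist a line $\ell$, a segment $I\subset\ell$ and $c>0$ with the following property. For every small $\varepsilon>0$, there is a random vector $X_\varepsilon$ with a smooth density, whose support is the closed $\varepsilon$-neighborhood of $I$, such that every $q\in T(X_\varepsilon)$ is at distance at least $c$ from $\ell$. In particular, if $\Sigma_\varepsilon$ is the covariance matrix of $X_\varepsilon$,*

$$\inf_{q\in T(X_\varepsilon)}(q-\mathbb EX_\varepsilon)'\,\Sigma_\varepsilon^{-1}(q-\mathbb EX_\varepsilon)\to\infty\quad\text{as}\quad\varepsilon\to0.$$

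Corollary 1 applies as soon as $T$ reduces, on one single line, to a quantile or an expectile of level $\tau\neq1/2$. The level need not be extreme. By contrast, Chebyshev's inequality keeps a univariate quantile of fixed level within a bounded number of standard deviations of the mean.

Under (H), the function $h$ can be identified. A norm is called *Euclidean* if it derives from some scalar product.

**Theorem 2.** *Let $T$ be elicited by a loss and satisfy (A1)–(A3). Then (H) holds if and only if*

$$T(X)=\arg\min_{q\in\mathbb R^d}\mathbb E\,N(X-q)^p$$

*for some $p>0$ and some norm $N$, which is arbitrary if $d=2$ and Euclidean if $d\ge3$.*

Theorem 1 also gives an axiomatic characterization of the geometric median.

**Corollary 2.** *The geometric median is the only functional elicited by a loss which satisfies (A1)–(A3), is equivariant under orthogonal maps, and returns the set of univariate medians of every collinear sample.*

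Some M-quantiles, such as those based on Huber's loss, are not scale equivariant. Our last result shows that, for convex losses, little is gained by giving up (A3).

**Theorem 3.** *Let $T$ be elicited by a loss which is convex in $q$, and satisfy (A1) and (A2). Then (H) holds if and only if*

$$T(X)=\arg\min_{q\in\mathbb R^d}\mathbb E\left[e^{\langle a,X\rangle}\rho(N(X-q))\right]$$

*for some $a\in\mathbb R^d$, some convex and strictly increasing $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$, and some norm $N$, which is arbitrary if $d=2$ and Euclidean if $d\ge3$.*

Such a functional is a center of an exponentially tilted distribution. If $a=0$, it is symmetric. If $a\ne0$, a single observation moving away in the direction $a$ eventually outweighs all the others and carries $T$ out of every bounded set. Hence no asymmetric functional in Theorem 3 withstands even one outlier.

## 3 Examples and illustrations

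### 3.1 About the mechanism

Identify $\mathbb R^2$ with $\mathbb C$ and let $S(q,x)=h(x-q)$, where $h(re^{i\theta})=r^pk(\theta)$ and $k$ is smooth and positive. Suppose that both the data and $q$ are confined to the line $\mathbb Re^{i\theta}$. The minimizer is then the univariate $L^p$ quantile of level

$$\tau(\theta)=\frac{k(\theta)}{k(\theta)+k(\theta+\pi)}.$$

For the measure with density $(1-h)_+$ on this line, the constrained minimum is reached at $0$. Equation (9) below shows that the slope of the risk at $0$, across the line, is up to its sign

$$\frac1{2p}\,\frac{d}{d\theta}\log\frac{\tau(\theta)}{1-\tau(\theta)}.$$

Condition (L) thus forces the level to remain constant as the line turns. A half-turn changes $\tau$ into $1-\tau$, so that $\tau=1/2$. Quantiles exist in dimension one because the two orientations of the line cannot be joined there.

For an explicit case, let $X=\pm e_1$ with equal probabilities. Its geometric quantile of index $\alpha e_2$ is $\alpha(1-\alpha^2)^{-1/2}e_2$. This point is off the line for every $\alpha\ne0$, and it diverges as $\alpha\uparrow1$ at the rate found by Girard and Stupfler (2017).

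### 3.2 About the assumptions

Geometric quantiles show that (L) cannot be removed from Theorem 1, and Theorem 3 shows that (A3) cannot be removed.

Condition (A2) is needed as well. Let $\varphi(x)=\|x\|^2+\max(x_1,0)^2$, let $D(x,q)=\varphi(x)-\varphi(q)-\langle\nabla\varphi(q),x-q\rangle$, and take $S(q,x)=D(x,q)^2$. Then (A1) and (A3) hold, and (H) follows from the Pythagorean inequality for Bregman projections. For $X=\pm e_1$, the minimizer is $te_1$, where $(1-t)D(e_1,te_1)=(1+t)D(-e_1,te_1)$. The unique root of this equation is positive, so that $T$ is not symmetric.

One may also give up the loss. In the spirit of Breckling *et al.* (2001), fix $u$ with $0<\|u\|<1/2$ and define $q$ by

$$\mathbb E\,\psi(X-q)=0,\qquad\psi(z)=\left(1+\frac{\langle u,z\rangle}{\|z\|}\right)z,\quad\psi(0)=0.$$

Since $z\mapsto\psi(z)-z$ is $2\|u\|$-Lipschitz, there is a unique solution. It satisfies (A1)–(A3), and also (H) because it is a weighted mean. For $X=\pm u/\|u\|$ it equals $u$, so it is not symmetric. By Theorem 1, no continuous loss elicits it.

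Finally, our results concern minimization over a single point $q\in\mathbb R^d$. They do not cover definitions involving auxiliary unknowns, such as the hyperplanes of Hallin *et al.* (2010) or the transport maps of Hallin *et al.* (2021). They show that some departure from (1) with a continuous loss is necessary.

## 4 Proofs

We write $P_n\to P$ for weak convergence with supports in a fixed compact set. The *risk* of a finite measure $\mu$ is the function $q\mapsto\int S(q,x)\mu(dx)$. The notation $T$ is extended to nonzero compactly supported finite measures, and to their densities, by normalization. The functional elicited by $h(x-q)$ is denoted by $T_h$. Positive constants $c,C$ may change from line to line.

A functional on $\mathbb R^m$, $m\ge1$, is called *admissible* if it is elicited by a loss and satisfies (A1) and (A2), and if either (A3) holds or the loss is convex in $q$. After subtracting $S(x,x)$, we assume that $S$ vanishes on the diagonal. By (A1), it is positive elsewhere.

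**Lemma 1.** *Let $T$ be admissible.*

*(i) Each of (A1)–(A3), (L) and (H) which holds for samples holds for all compactly supported distributions.*

*(ii) If $P_n\to P$ and $q_n\in T(P_n)$, then $(q_n)$ is bounded and its accumulation points belong to $T(P)$.*

*(iii) If $T'$ is admissible and $T(P)\cap T'(P)\neq\emptyset$ for all $P$, then $T=T'$.*

**Proof of Lemma 1.** If $P_n\to P$, the risks converge locally uniformly, which proves the statement on accumulation points. For a convex loss, $S(q,x)\ge c\|q-x\|$ when $\|q-x\|\ge1$ and $x$ lies in a given compact set, so $(q_n)$ is bounded. Under (A3), suppose that the $P_n$ are samples and that $\|q_n\|\to\infty$ along a subsequence. Dividing the data by $\|q_n\|$ yields in the limit a unit vector in $T(\delta_0)$, which contradicts (A1). Hence (ii) holds when the $P_n$ are samples. Approximating $P$ by samples carried by its support then extends (A1), (L) and (H).

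Let now $q\in T(P)$ and $P^\varepsilon=(1-\varepsilon)P+\varepsilon\delta_q$, so that $T(P^\varepsilon)=\{q\}$. The minimizers of samples converging to $P^\varepsilon$ converge to $q$. If $g$ is a translation, or a dilation under (A3), it follows that $g(q)\in T(gP^\varepsilon)$. Letting $\varepsilon\to0$ gives $g(q)\in T(gP)$. The same holds for $g^{-1}$, which proves (i). The rescaling argument now gives (ii) in general.

Finally, in the setting of (iii), $T(P^\varepsilon)=\{q\}$ implies $q\in T'(P^\varepsilon)$, and hence $q\in T'(P)$. Exchanging $T$ and $T'$ completes the proof. ■

Let $E$ be a linear subspace such that $T(P)$ meets $E$ whenever $P$ is carried by $E$. Then $T_E(P)=T(P)\cap E$ is an admissible functional on $E$, elicited by the restriction of $S$. This applies to lines under (L), and to all subspaces under (H).

For an admissible $T$ on $\mathbb R^m$, let

$$\mathcal C(T)=\{f\in C_c^\infty(\mathbb R^m):\ f\ge0,\ f\neq0,\ 0\in T(f)\}.$$

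The next lemma plays the role of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). It requires neither an identification function nor uniqueness of the minimizer.

**Lemma 2.** *The space of Schwartz distributions on $\mathbb R^m$ which vanish on $\mathcal C(T)$ has dimension at most $m$.*

**Proof of Lemma 2.** Suppose that the components of $\psi=(\psi_0,\dots,\psi_m)$ are linearly independent and vanish on $\mathcal C(T)$. Choose test functions with $\psi_i(\eta_j)=\delta_{ij}$. The matrix $M(q)=(\psi_i(\eta_j(\cdot+q)))_{i,j}$ is smooth in $q$, and invertible on an open ball $U$ centered at $0$.

Take a test function $g\ge\sum_j|\eta_j|$ and a smooth density $f_\varepsilon$ supported in $\{\|x\|\le\varepsilon\}$. Set $f=f_\varepsilon+\varepsilon g$. For $s\in[-1,1]^{m+1}$, the function $f^s=f+\varepsilon\sum_js_j\eta_j$ is nonnegative. By Lemma 1(ii), we may fix $\varepsilon$ so small that $T(f^s)\subset U$ for all such $s$.

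If $q\in T(f^s)$, then $f^s(\cdot+q)\in\mathcal C(T)$, and therefore

$$s=-\varepsilon^{-1}M(q)^{-1}\psi(f(\cdot+q)).$$

The cube $[-1,1]^{m+1}$ is thus contained in the image of $U\subset\mathbb R^m$ under a smooth map. This image has Lebesgue measure zero, a contradiction. ■

Lemma 3 constructs the invariant loss of Theorem 1.

**Lemma 3.** *Under the assumptions of Theorem 1, $T=T_h$ for a continuous function $h$ which is positive away from $0$ and positively homogeneous of some degree $p>0$.*

**Proof of Lemma 3.** *Step 1: smoothing.* Let $w$ be a smooth density with compact support in $(0,\infty)\times\mathbb R^d$, and set

$$\mathcal AS(q,x)=\iint S(\lambda q+b,\lambda x+b)\,w(\lambda,b)\,d\lambda\,db.$$

By equivariance, each loss under the integral elicits $T$, and so does $\mathcal AS$. Let $H(y,z)=\mathcal AS(y,y+z)$. For $r>0$,

$$H(y,rz)=\iint S(b,b+\lambda z)\,w\!\left(\frac\lambda r,\,b-\frac{\lambda y}r\right)\frac{d\lambda\,db}{r}.$$

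This is smooth in $(y,r)$, with derivatives that are continuous in $(y,r,z)$. Define the continuous function

$$\Psi_y(z)=H(y,z)-\int_0^1\langle\nabla_yH(y,sz),z\rangle\,ds.\tag{2}$$

For every unit vector $v$ and $r>0$,

$$\frac{\partial}{\partial t}\mathcal AS(y+tv,y+rv)\Big|_{t=0}=-\frac{\partial}{\partial r}\Psi_y(rv).\tag{3}$$

*Step 2: the loss along lines.* Fix $v$, and let $T_v$ be the restriction of $T$ to $\mathbb Rv$, identified with $\mathbb R$. Let $f\in\mathcal C(T_v)$. By (A2), for every $y$ the function

$$t\mapsto\int\mathcal AS(y+tv,y+xv)f(x)\,dx=\int H(y+tv,xv)f(x+t)\,dx$$

is minimal at $0$. Differentiating and integrating by parts gives $\int\Psi_y(xv)f'(x)\,dx=0$.

Consider the space of continuous functions $\Psi$ on $\mathbb R$ such that $\Psi(0)=0$ and $\int\Psi f'=0$ for all $f\in\mathcal C(T_v)$. Its dimension is at most one by Lemma 2. It is not zero, since (3) would then make $\mathcal AS(y,y+rv)$ vanish. By (A3), it is stable under dilations. A generator therefore satisfies $\Psi(\lambda\,\cdot)=\chi(\lambda)\Psi$, with $\chi$ continuous and multiplicative. Hence $\chi(\lambda)=\lambda^{p(v)}$, and $p(v)>0$ by continuity of $\Psi$ at $0$. The exponent $p(v)$ depends only on $T$, and $p(-v)=p(v)$.

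Setting $A(y,v)=\Psi_y(v)$, we obtain $\Psi_y(rv)=A(y,v)r^{p(v)}$. Integrating (3) yields

$$\mathcal AS(y,y+rv)=p(v)\int_0^rA(y+tv,v)\,(r-t)^{p(v)-1}dt.\tag{4}$$

*Step 3: positivity.* By (4), $A(y,v)$ is the limit of $r^{-p(v)}\mathcal AS(y,y+rv)$ as $r\to0$, locally uniformly in $y$. So $A\ge0$. Again by (4), $A(\cdot,v)$ cannot vanish on a nonempty open set. If Steps 1 and 2 are applied to $\mathcal AS$ in place of $S$, the new coefficient is therefore

$$\iint\lambda^{p(v)}A(\lambda y+b,v)\,w(\lambda,b)\,d\lambda\,db>0.$$

We may thus assume that $A>0$ everywhere. Then $p(v)=\log_2(\Psi_0(2v)/\Psi_0(v))$ is continuous, and (4) gives, uniformly in $v$,

$$\mathcal AS(y,y+rv)=r^{p(v)}(A(0,v)+o(1))\quad\text{as}\quad(y,r)\to(0,0).\tag{5}$$

*Step 4: the exponent is constant.* Suppose that $p(v')>p(v)$, and consider the sample $\{0,\lambda v\}$ as $\lambda\to0$. By (L) and (A3), it has a minimizer $\lambda tv$, with $t$ independent of $\lambda$. By (5), the risk of this minimizer under $\mathcal AS$ is at least $c\lambda^{p(v)}$. Choose $L$ so large that the direction $v''$ of $Lv'+v$ satisfies $p(v'')>p(v)$. The risk at $-\lambda Lv'$ is then $O(\lambda^{p(v')}+\lambda^{p(v'')})=o(\lambda^{p(v)})$, a contradiction.

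Let $p$ be the common exponent and put $h(rv)=r^pA(0,v)$. The losses $\lambda^{-p}\mathcal AS(\lambda q,\lambda x)$ elicit $T$, and by (5) they converge locally uniformly to $h(x-q)$ as $\lambda\to0$. Hence $T(P)\subset T_h(P)$ for every $P$, and Lemma 1(iii) concludes. ■

The next lemma shows that (L) forces the differentiability needed for the argument of Section 3.1.

**Lemma 4.** *Let $h(re^{i\theta})=r^pk(\theta)$ on $\mathbb R^2=\mathbb C$, where $p>0$ and $k$ is continuous, positive and $2\pi$-periodic. If $T_h$ satisfies (L), then $k$ is absolutely continuous and $\pi$-periodic.*

**Proof of Lemma 4.** For real $x$ and $\delta$, let

$$h_\delta(\theta,x)=h((x+i\delta)e^{i\theta}),\qquad G_\theta(x)=(1-h_0(\theta,x))_+,$$

$$J_\delta(\theta)=\int(h_\delta-h_0)(\theta,x)\,G_\theta(x)\,dx.$$

Choose $0<r_0<R$ such that, for all $\theta$, $G_\theta\ge1/2$ on $[0,r_0]$ and $G_\theta=0$ outside $[-R,R]$.

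*Step 1: a lower bound on $J_\delta$.* For $|t|\le R$,

$$\int[h_0(\theta,x-t)-h_0(\theta,x)]G_\theta(x)\,dx\ge\int[G_\theta(x)-G_\theta(x-t)]G_\theta(x)\,dx=\tfrac12\|G_\theta(\cdot-t)-G_\theta\|_2^2\ge ct^2.$$

The last inequality follows from $\int x[G_\theta(x-t)-G_\theta(x)]dx=t\int G_\theta$ and the Cauchy–Schwarz inequality, with $c$ independent of $\theta$.

Choose $\nu\in C_c^\infty(0,r_0)$ with $\int x^{p-1}\nu(x)dx=0$ and $\int x^p\nu(x)dx=1$. The function $t\mapsto\int h_0(\theta,x-t)\nu(x)dx$ has derivative zero at $0$, and its second derivative is bounded on $[-R,R]$ uniformly in $\theta$. Hence, for some $\eta>0$ and all $\theta$, the functions $G_\theta\pm\eta\nu$ are nonnegative densities on $\mathbb Re^{i\theta}$ whose risks on $[-R,R]e^{i\theta}$ are minimal at $0$.

These risks increase outside this segment, so $0$ minimizes them on the line. By (L), it minimizes them on the plane. Comparing with the point $-i\delta e^{i\theta}$ gives, for all $\theta$ and all real $\delta$,

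$$\eta\,|K_\delta k(\theta)-k(\theta)|\le J_\delta(\theta),\tag{6}$$

where

$$K_\delta g(\theta)=\int(x^2+\delta^2)^{p/2}\,g(\theta+\arctan(\delta/x))\,\nu(x)\,dx.$$

*Step 2: an upper bound on the mean of $J_\delta$.* Let $0<\delta\le1$ and fix $\beta$ with $1<\beta<\min(2,1+p)$. Denote the Fourier coefficients of $k$ by $\hat k_n$, and set

$$W(M)=1+\sum_n|\hat k_n|^2\min(|n|,M)^\beta.$$

Let $D_\delta(x)=(x^2+\delta^2)^{p/2}-|x|^p$. It is $O(\delta^p)$ for $|x|\le\delta$ and $O(\delta^2|x|^{p-2})$ otherwise, so that $\int_{-R}^RD_\delta\le C\delta^\beta$.

The function $\Phi(s)=(1-s)_+^2/2$ has a $1$-Lipschitz derivative. Therefore

$$(h_\delta-h_0)G_\theta\le\Phi(h_0)-\Phi(h_\delta)+\tfrac12(h_\delta-h_0)^2.$$

We integrate this inequality in $\theta$, for fixed $x$ with $0<|x|\le R$. The arguments of $x+i\delta$ and $x$ differ by an angle $\alpha$ with $|\alpha|\le\delta/|x|$. This shift does not affect the integral of $\Phi(h_\delta)$ over $\theta$. The first two terms thus contribute at most $CD_\delta(x)$. The last one contributes at most

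$$CD_\delta(x)+C|x|^{2p}\|k(\cdot+\alpha)-k\|_2^2.$$

By Parseval's identity,

$$\|k(\cdot+\alpha)-k\|_2^2\le C\sum_n|\hat k_n|^2\min(1,|n|\delta/|x|)^\beta\le C|x|^{-\beta}\delta^\beta W(1/\delta).$$

Since $|x|^{2p-\beta}$ is integrable on $[-R,R]$, integrating in $x$ and using (6) yields

$$\|K_\delta k-k\|_1\le C\delta^\beta W(1/\delta).\tag{7}$$

*Step 3: regularity.* The change of variable $s=\delta^{-1}\arctan(\delta/x)$ converges smoothly to $s=1/x$ on the support of $\nu$ as $\delta\to0$. Hence $K_\delta g(\theta)=\int g(\theta+\delta s)\kappa_\delta(s)ds$, where the $\kappa_\delta$ are supported in a fixed compact set and bounded in $C^1$, and $\int\kappa_\delta\to1$. The operators $K_\delta$ therefore commute, and

$$\|K_\delta k-k\|_\infty\to0\ \text{ as }\delta\to0,\qquad\|(K_\delta g)'\|_1\le C\delta^{-1}\|g\|_1.\tag{8}$$

Taking $g(\theta)=e^{in\theta}$ shows that the Fourier multiplier of $K_\delta$ has modulus at most $1/2$ for $|n|\ge L/\delta$, where $L\ge1$ is a constant. With $\delta=L/M$, (7) and (8) give, as $M\to\infty$,

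$$\sum_{|n|>M}|\hat k_n|^2\le C\|K_\delta k-k\|_2^2\le C\|K_\delta k-k\|_\infty\|K_\delta k-k\|_1=o(M^{-\beta}W(M)).$$

For non-integer $M$ we have $W'(M)=\beta M^{\beta-1}\sum_{|n|>M}|\hat k_n|^2$. Thus $(\log W)'(M)=o(1/M)$, and $\log W(M)=o(\log M)$. Returning to (7), we get $\|K_\delta k-k\|_1\le C\delta^\gamma$ for some $\gamma>1$.

Now write

$$K_{\delta/2}k-K_\delta k=K_{\delta/2}(k-K_\delta k)-K_\delta(k-K_{\delta/2}k).$$

By (8), the derivative of this function has $L^1$ norm $O(\delta^{\gamma-1})$. The derivatives of $K_{2^{-j}}k$ therefore converge in $L^1$, and $k$ is absolutely continuous.

*Step 4: symmetry.* For almost every $\theta$, $k$ is differentiable at $\theta$ and at $\theta+\pi$. For such a $\theta$, the difference $|h_\delta-h_0|$ is at most $C|\delta||x|^{p-1}$ if $|x|\ge|\delta|$, and at most $C|\delta|^p$ otherwise. The second region contributes $o(\delta)$ to $J_\delta(\theta)$, and dominated convergence applies on the first. Since $\int_0^\infty x^{p-1}G_\theta(x)dx=1/(2pk(\theta))$, we obtain

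$$\lim_{\delta\to0}\frac{J_\delta(\theta)}\delta=\frac1{2p}\left(\frac{k'(\theta)}{k(\theta)}-\frac{k'(\theta+\pi)}{k(\theta+\pi)}\right).\tag{9}$$

By (6), $J_\delta(\theta)\ge0$ for both signs of $\delta$, so this limit is zero. The absolutely continuous function $\log k(\theta)-\log k(\theta+\pi)$ is thus constant. It changes sign when $\theta$ increases by $\pi$, and hence it vanishes. ■

**Proof of Theorem 1.** By Lemma 3, $T=T_h$. The restriction of $h$ to any plane through $0$ elicits a functional satisfying (L), because a point of that plane which minimizes a risk over $\mathbb R^d$ also minimizes it over the plane. Lemma 4 shows that $h$ is even. ■

**Proof of Corollary 1.** By Theorem 1, there is a sample $P$ on a line $\ell$ such that $T(P)$ does not meet $\ell$. The set $T(P)$ is compact by Lemma 1(ii), so its distance to $\ell$ is some $2c>0$. Let $I$ be the convex hull of the sample. Choose $X_\varepsilon$ with a smooth density and the required support, converging in distribution to $P$. The first statement follows from Lemma 1(ii).

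For $q\in T(X_\varepsilon)$, there is then a unit vector $v$ orthogonal to $\ell$ with $\langle q-\mathbb EX_\varepsilon,v\rangle\ge c-\varepsilon$, while $v'\Sigma_\varepsilon v\le\varepsilon^2$. By the Cauchy–Schwarz inequality, the quadratic form in the statement is at least $(c-\varepsilon)^2/\varepsilon^2$. ■

Two more lemmas are needed for Theorem 2.

**Lemma 5.** *In the setting of Lemma 4, if $T_h$ satisfies (H), then $N=h^{1/p}$ is a norm.*

**Proof of Lemma 5.** By Lemma 4, $h$ is even and is differentiable at the nonzero points of almost every line through $0$. Fix such a line. The radial derivative of $h$ is positive, so there are linear coordinates in which this line is the first axis, $h(x,0)=|x|^p$, and $\partial_2h(x,0)=0$ for $x\ne0$. The dominated convergence argument leading to (9) gives

$$\omega(t):=\int_{-2}^2|h(x,-t)-h(x,0)|\,dx=o(|t|)\quad\text{as}\quad t\to0.$$

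Let $F(s,t)=\int h(x-s,-t)(1-|x|)_+\,dx$. If $U$ is uniform on $[-1,1]\times\{0\}$, then $0\in T_h(U)$ by (L), and $T_h(U)$ is bounded. The function $F$ is a mixture of the risks of $\lambda U$, $0<\lambda<1$, whose sets of minimizers are $\lambda T_h(U)$. Hence $0$ is the unique minimizer of $F$.

We have $\partial_s^2F(s,0)=|1+s|^p+|1-s|^p-2|s|^p$. Moreover, $(1-|x|)_+$ is $1$-Lipschitz and $F(0,t)\ge F(0,0)$. It follows that, near the origin,

$$F(s,0)-F(0,0)\ge s^2/2,\qquad-|s|\,\omega(t)\le F(s,t)-F(s,0)\le\omega(t).\tag{10}$$

Let $B$ be the risk of a nonnegative test function supported in the open upper half-plane. It is smooth, and we claim that $\partial_tB(0,0)\le0$. Suppose instead that $\partial_tB\ge c>0$ near the origin. For $\eta>0$, (H) provides a minimizer $(s,t)$ of $F+\eta B$ with $t\ge0$. By Lemma 1(ii), it tends to $0$ with $\eta$.

Since $F(s,t)\ge F(0,0)$, we have $B(s,t)\le B(0,0)$, so that $t\le C|s|$. For small $\eta$, (10) then gives

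$$s^2/4\le F(s,t)-F(0,0)\le\eta\,[B(0,0)-B(s,t)]\le C\eta|s|.$$

Hence $|s|\le C\eta$. If $t>0$, then for small $\eta$,

$$(F+\eta B)(s,t)-(F+\eta B)(s,0)\ge\eta\,(ct-C\omega(t))>0,$$

which is impossible. If $t=0$, moving to $(s,t')$ with $t'<0$ small changes $F+\eta B$ by at most $\omega(t')-c\eta|t'|<0$, which is also impossible. The claim is proved.

The claim means that $\partial_2h\ge0$ on the upper half-plane, in the sense of distributions. By continuity and evenness, $N(x,y)\ge|x|$ on the whole plane, with equality on the first axis. Thus, on a dense set of lines, $N$ agrees with the supremum of the linear forms that it dominates. Both functions are continuous, so they are equal, and $N$ is convex. ■

Lemma 6 is a version of the results of Wendell and Hurter (1973) and Durier (1997) recalled in the introduction. We prove it in the form needed here, using the theorem of Kakutani (1939): *a real normed space of dimension three is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

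**Lemma 6.** *Let $N$ be a norm on $\mathbb R^d$ and $h=\rho\circ N$, where $\rho(t)=t^p$ with $p>0$, or $\rho$ is as in Theorem 3. Then $T_h$ satisfies (H) if and only if $d=2$ or $N$ is Euclidean.*

**Proof of Lemma 6.** Consider the following property of a linear hyperplane $\Pi$: there is a unit vector $v$ such that

$$N(z+tv)\ge N(z)\quad\text{for all }z\in\Pi,\ t\in\mathbb R.\tag{11}$$

It implies that $v\notin\Pi$ and that the projection onto $\Pi$ along $v$ has norm one.

If $d=2$ or $N$ is Euclidean, every hyperplane satisfies (11), by the Hahn–Banach theorem or by orthogonality. Let $q\in T_h(P)$ and

$$Q=\{q':\ N(x-q')\le N(x-q)\text{ for all }x\in\operatorname{supp}P\}.$$

This is a compact convex subset of $T_h(P)$. Suppose that it does not meet the convex hull of the support. After a translation, the two sets are strictly separated by a linear hyperplane $\Pi$. With $v$ as in (11) and suitably oriented, write $q=z_0+t_0v$ and $x=z+tv$ for $x\in\operatorname{supp}P$, where $z_0,z\in\Pi$ and $t<0<t_0$. The convex function $s\mapsto N(x-z_0-sv)$ is minimal at $s=t$, so $N(x-z_0)\le N(x-q)$. Then $z_0\in Q\cap\Pi$, a contradiction. Hence (H) holds.

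Conversely, assume (H) and $d\ge3$. Condition (H) passes to subspaces and the parallelogram law involves only two vectors, so we may take $d=3$. By the theorems of Rademacher and Fubini, for almost every plane $\Pi$ the function $h$ is differentiable at almost every point of $\Pi$. Fix such a plane.

If $f\in\mathcal C((T_h)_\Pi)$, then $0$ minimizes the risk of $f$ over $\mathbb R^3$, and so $\int_\Pi f\,\nabla h=0$. Differentiation under the integral is justified as for (9) in the power case, and by local Lipschitz continuity in the convex case. By Lemma 2, the three components of $\nabla h$ are linearly dependent on $\Pi$. There is thus a unit vector $v$ with $\langle\nabla h(z),v\rangle=0$ for almost every $z\in\Pi$.

At such a point, $\nabla h(z)$ is a nonzero normal to the ball $\{N\le N(z)\}$, so that $N(z+tv)\ge N(z)$ for all $t$. By continuity, (11) holds for $\Pi$. By compactness of the sphere, it then holds for every plane, and Kakutani's theorem applies. ■

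**Proof of Theorem 2.** Assume (H). By Theorem 1, $T=T_h$. Lemma 5 shows that $N=h^{1/p}$ is a norm on every plane, and hence on $\mathbb R^d$. Lemma 6 gives the remaining assertion and the converse. ■

**Proof of Corollary 2.** The geometric median has the stated properties. Conversely, these properties imply (L), so $T=T_h$ by Theorem 1. For each orthogonal map $O$, we also have $T=T_{h\circ O}$. Averaging over $O$ shows that $\|x-q\|^p$ elicits $T$. The minimizers for a sample of two distinct points fill the segment between them only if $p=1$. ■

**Proof of Theorem 3.** Exponential tilting is a bijection of the set of compactly supported distributions, and it preserves supports. By Lemma 6, it is therefore enough to derive from (H) the stated representation with some norm $N$.

*Step 1: the first-order condition.* Replace $S$ by $\int S(q+b,x+b)w(b)db$, where $w$ is a smooth compactly supported density. This loss is convex in $q$ and elicits $T$. The function $H(y,z)=S(y,y+z)$ is now smooth in $y$, with derivatives continuous in $(y,z)$. Moreover,

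$$H(y,z+e)-H(y,z)=[H(y,z+e)-H(y-e,z+e)]+[S(y-e,y+z)-S(y,y+z)].$$

It follows that $H(y,\cdot)$ is locally Lipschitz, and that it is differentiable at $z$ exactly when $S(\cdot,y+z)$ is differentiable at $y$. Hence, for every $y$, the field

$$V_y(z)=-\nabla_qS(y,y+z)=\nabla_zH(y,z)-\nabla_yH(y,z)$$

is defined for almost every $z$ and is locally bounded. Write $V=V_0$. For a test function $f$, the function $R_f(y)=\int S(y,x)f(x)dx$ is smooth, with gradient $-\int V_y(z)f(y+z)dz$. By (A2), the components of $V_y$ vanish on $\mathcal C(T)$. By convexity and (A2), for nonzero $f\ge0$,

$$q\in T(f)\iff\int V(x-q)f(x)\,dx=0.\tag{12}$$

The components of $V$ are linearly independent. Indeed, if $\langle V,e\rangle=0$ almost everywhere, convexity and continuity give $S(e,x)\ge S(0,x)$ for all $x$, and taking $x=e$ forces $e=0$. Lemma 2 now yields $V_y=A(y)V$ for some matrix $A(y)$, with $A(0)$ the identity. The map $A$ is smooth because $y\mapsto\int V_yf$ is smooth for every test function $f$. The symmetry of the Hessian of $R_f$ at $0$ gives, in the sense of distributions,

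$$\partial_iV_j-\partial_jV_i=\sum_l(\partial_iA_{jl}-\partial_jA_{il})(0)\,V_l,\tag{13}$$

where the subscripts now denote components.

*Step 2: the planar case.* Let $d=2$. Then (13) reads $\partial_1V_2-\partial_2V_1=a_1V_2-a_2V_1$ for some $a\in\mathbb R^2$. This says that $e^{-\langle a,z\rangle}V(z)$ has zero curl. Therefore

$$V(z)=e^{\langle a,z\rangle}\nabla h(z)\quad\text{almost everywhere},\tag{14}$$

with $h$ locally Lipschitz and $h(0)=0$. By convexity, $\langle V(z),z\rangle\ge S(0,z)$, which is continuous and positive for $z\neq0$. Hence $h$ is strictly increasing along every ray.

Let $z$ and $z'$ be points on opposite rays at which $V$ is defined. Give them positive weights such that the derivative of the risk along their line vanishes at $0$. By convexity and (L), $0$ is a global minimizer, so $V(z)$ and $V(z')$ are parallel. In polar coordinates, this means that

$$\partial_\theta h=b(\theta)\,r\,\partial_rh\quad\text{almost everywhere},$$

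where $b$ is $\pi$-periodic. Considering $1\le r\le2$ shows that $b$ is bounded. After the bi-Lipschitz change of variables $(\log r,\theta)\mapsto(\log r+\int_0^\theta b,\theta)$, the function $h$ no longer depends on $\theta$. Thus

$$h(re^{i\theta})=\rho\left(r\exp\int_0^\theta b\right)$$

with $\rho$ strictly increasing. It follows that $\int_0^{2\pi}b=0$, and hence that $\int_0^\pi b=0$. So $h=\rho\circ N$, with $N$ even and positively homogeneous of degree one.

For a nonzero test function $f\ge0$, let $\Gamma_f(q)=\int h(x-q)e^{\langle a,x\rangle}f(x)dx$. By (12) and (14), the set of critical points of $\Gamma_f$ is $T(f)$. This set is convex, so $\Gamma_f$ is constant on it. Also, $\Gamma_f$ attains its infimum, because it tends to its supremum at infinity. Every critical point is therefore a minimizer.

When $e^{\langle a,x\rangle}f(x)$ is even, $0$ is a critical point. Hence, for each $e$, the even distribution $\partial_e^2h$ is nonnegative on even nonnegative test functions, and thus on all nonnegative test functions. So $h$ is convex, $N$ is a norm, and $\rho$ is convex.

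*Step 3: the general case.* For each plane $\Pi$ through $0$, Step 2 applies to $T_\Pi$ and the restriction of $S$, and gives $a_\Pi$ and $h_\Pi$. Define $\Psi_0$ from the present $H$ by (2). Integrating (14) along rays gives

$$h_\Pi(z)=\int_0^1e^{-t\langle a_\Pi,z\rangle}\,\frac{d}{dt}\Psi_0(tz)\,dt\tag{15}$$

for almost every $z\in\Pi$. An integration by parts shows that the right-hand side is continuous in $z$, so (15) holds for every $z\in\Pi$. Since $h_\Pi$ is even, convex and strictly increasing along rays, for $z\neq0$ and almost every $t>0$,

$$\frac d{dt}\Psi_0(tz)=e^{2t\langle a_\Pi,z\rangle}\frac d{dt}\Psi_0(-tz)>0.$$

Consequently $\langle a_\Pi,z\rangle$ does not depend on the plane $\Pi$ containing $z$. It defines a function which is linear on every plane, and hence equals $\langle a,z\rangle$ for some $a\in\mathbb R^d$.

By (15), the $h_\Pi$ are then the restrictions of a single function $h$, which is even and convex. Let $N$ be the norm with unit ball $\{h\le1\}$. On each plane $h$ is a function of $N$, and any two vectors lie in a common plane. So $h=\rho\circ N$ on $\mathbb R^d$, with $\rho$ convex and strictly increasing.

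Finally, fix $e\ne0$. The identity $\langle V(z),e\rangle=e^{\langle a,z\rangle}\partial_eh(z)$, read in terms of directional derivatives, holds almost everywhere on each plane containing $e$. By Fubini's theorem, (14) holds on $\mathbb R^d$. By (12) and the convexity of $h$, the functional $T$ agrees on smooth densities with the admissible functional elicited by $e^{\langle a,x\rangle}h(x-q)$. Parts (ii) and (iii) of Lemma 1 extend this equality to all compactly supported distributions. ■
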